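# The second-order cost of learning eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when online prediction of density matrices is as easy as online prediction of probability vectors. For the logarithmic loss the two minimax regrets are known to differ by a bounded amount, so the eigenvectors are essentially learned for free. We compute both regrets up to an additive constant for all power losses and, under a nondegeneracy condition, for all smooth strongly proper losses. The proof views the game in mean co-ordinates, where the adversary steers a running average at a cost given by a Bregman divergence. Our formula shows that (1) in the nondegenerate case, the price of the eigenvectors is bounded if and only if every least favourable spectrum is uniform on its support; (2) for the power loss with exponent $\alpha>1$, in every dimension, the price is bounded for $\alpha\le4$ and of exact order $\ln\ln T$ for $\alpha>4$; and (3) when the uniform spectrum is the only least favourable one, the price has an explicit limit, which is positive for the spherical loss.

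## 1 Introduction

Many online algorithms for probability vectors have matrix versions with the same regret bound. This is surprising, since a symmetric $n\times n$ matrix has order $n^2$ parameters and the learner must find its eigenvectors as well as its eigenvalues. Warmuth [14] called the phenomenon a *free matrix lunch* and asked when it occurs. Matching upper bounds may reflect a loose analysis, so we study the question for the minimax regret, in the basic setting of prediction with a proper loss.

### 1.1 Proper losses for vectors and matrices

Fix $n\ge2$. Let $\Delta\subset\mathbb R^n$ be the probability simplex. A *density matrix* is a real symmetric matrix $W$ whose spectrum $\lambda(W)$ lies in $\Delta$. Given a permutation-invariant, convex, continuously differentiable function $g$ on $\Delta$, put $G(W)=g(\lambda(W))$ and
$$\ell(W,X)=-G(W)-\langle\nabla G(W),X-W\rangle .$$
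This is the standard representation of a proper loss [5] and of its matrix version [4]. Table 1 gives examples. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

| Loss | $g(\lambda)$ |
|---|---|
| Logarithmic | $\sum_i\lambda_i\ln\lambda_i$ |
| Power, $\alpha>1$ (Brier for $\alpha=2$) | $\sum_i\lambda_i^\alpha/(\alpha(\alpha-1))$ |
| Spherical | $(\sum_i\lambda_i^2)^{1/2}$ |

*Table 1: Examples of proper losses.*

In round $t$ of the *matrix game*, the learner predicts a density matrix $W_t$ and the adversary reveals $X_t=u_tu_t^\top$ for a unit vector $u_t$. The horizon $T$ is known, and the regret is
$$\sum_{t=1}^T\ell(W_t,X_t)-\min_W\sum_{t=1}^T\ell(W,X_t).$$
In the *vector game*, $u_t$ is a standard basis vector and all matrices are diagonal. Denote the minimax regrets by $R_T^{\rm mat}$ and $R_T^{\rm vec}$. The *price of the eigenvectors* is
$$P_T=R_T^{\rm mat}-R_T^{\rm vec}\ge0 .$$

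### 1.2 Free lunches and sharp regret bounds

The closest earlier work is by Koolen, Kotłowski and Warmuth [8]. They proved that under the logarithmic loss several classical predictors, including that of Krichevsky and Trofimov, keep their worst-case regret in the matrix game. That predictor is minimax up to a constant (see e.g. [15]), so $P_T=O(1)$ for this loss. For linear losses, Gong et al. [6] lift potential-based algorithms to matrices using a trace inequality. Kumar and Meka [10] prove a related trace inequality for all functions with convex second derivative.

To decide whether $P_T$ is bounded, we need more than the leading terms of the two regrets. Sharper expansions are known for special losses, notably the logarithmic loss [15] and square losses. For the latter, Takimoto and Warmuth [13] found a regret proportional to $\ln T-\ln\ln T+o(1)$, and Koolen, Malek and Bartlett [9] solved the Brier game exactly. These analyses rest on closed forms for the value of the game. We know of no such expansion for general proper losses, even in the vector game.

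### 1.3 Our contribution

We call $g$ *admissible* if it generates a power loss, or if it is $C^4$ near $\Delta$ and strongly convex on $\Delta$. For admissible $g$, under a nondegeneracy condition, we prove that each game satisfies
$$R_T=c_*\ln T-(c_*-\rho_*)\ln\ln T+O(1).$$
The constant $c_*$ is half the largest variance of an outcome in the Hessian metric of $G$. The constant $\rho_*$ measures the variance that can be spent on rotating a least favourable matrix, and it vanishes in the vector game. This gives a necessary and sufficient condition for a bounded price. Table 2 lists the resulting prices for the standard losses.

| Loss | Price $P_T$ as $T\to\infty$ |
|---|---|
| Power, $1<\alpha\le2$ | $o(1)$ |
| Power, $2<\alpha\le4$ | $O(1)$ |
| Power, $\alpha>4$ | $\rho_\alpha\ln\ln T+O(1)$, with $\rho_\alpha>0$ |
| Spherical | $\frac{n-1}{2\sqrt n}\ln\frac{n+3}{n+1}+o(1)$ |

*Table 2: The price of the eigenvectors. In every row the two regrets have the same leading term.*

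## 2 Minimax regret through mean co-ordinates

We treat the two games together and drop the superscripts. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $t$, $T$ or the adversary. The exponent $\eta\in(0,1)$ may decrease from line to line. We write $\nabla^rf(x)[v]$ for the $r$-th derivative along $v$.

### 2.1 Convex duality and the running mean

Let $B_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$ and $B=B_G$, with vectors identified with diagonal matrices. If $X$ has mean $\mu$, then $\mathbb E\,\ell(W,X)=B(\mu,W)-G(\mu)$. For a random sequence of outcomes put
$$m_t=\frac1t\sum_{s\le t}X_s,\qquad\mu_t=\mathbb E_{t-1}X_t,$$
where $\mathbb E_{t-1}$ conditions on the first $t-1$ outcomes. The following duality is standard [1, 7].

**Lemma 1.** $R_T=\sup\mathbb E\big[TG(m_T)-\sum_{t\le T}G(\mu_t)\big]$, *where the supremum is over all laws of $(X_1,\dots,X_T)$.*

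*Proof.* The best fixed prediction has total loss $-TG(m_T)$. By backward induction it suffices to show, for continuous $V$, that
$$\min_W\max_X\{\ell(W,X)+V(X)\}=\max\{\mathbb EV(X)-G(\mathbb EX)\},$$
where the last maximum is over laws of $X$. Averaging gives "$\ge$". For the converse, take a maximizing law and let $W$ be its mean. The derivative of the objective towards a point mass at $X$ is nonpositive, which says that $\ell(W,X)+V(X)\le\mathbb EV-G(W)$. ∎

In the natural parameter $\theta=\nabla G(W)$ the loss is $G^*(\theta)-\langle\theta,X\rangle$. Mirror descent in $\theta$ with mirror map $G^*$ is natural gradient descent in the mean parameter, for the metric $\nabla^2G$ [12]. With step-size $1/t$ it is the affine recursion $m_t=m_{t-1}+(X_t-m_{t-1})/t$. We expand the payoff along this recursion, as in [2]. Writing $m=m_{t-1}$ and $\mu=\mu_t$, we get for $t\ge2$
$$\mathbb E_{t-1}\big[tG(m_t)-(t-1)G(m)-G(\mu)\big]=t\,\mathbb E_{t-1}B(m_t,m)-B(\mu,m).\tag{1}$$
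The adversary is thus rewarded for the fluctuation of the running mean and pays for steering it.

### 2.2 The Hessian metric and least favourable spectra

Let $f$ be permutation invariant and $F=f\circ\lambda$. If $f$ is locally $C^{2,\eta}$, then so is $F$ [3]. At $m=\operatorname{diag}(\lambda)$ we have $\nabla F(m)=\operatorname{diag}(\nabla f(\lambda))$ and [11]
$$\nabla^2F(m)[Y]=\nabla^2f(\lambda)[\operatorname{diag}Y]+\sum_{i\ne j}f^{[ij]}(\lambda)Y_{ij}^2,\qquad f^{[ij]}=\frac{\partial_if-\partial_jf}{\lambda_i-\lambda_j}.\tag{2}$$
Equivalently, $f^{[ij]}(\lambda)$ is the average of $\frac12\nabla^2f[e_i-e_j]$ over the segment from $\lambda$ to its $(i,j)$-transposition. This also defines it when $\lambda_i=\lambda_j$.

In each round we work in an eigenbasis of $m$, using the standard basis in the vector game. Let $\lambda$ be the diagonal of $m$, let $z=(u_1^2,\dots,u_n^2)$ be that of $X_t$, and let $p=\mathbb E_{t-1}z$ be that of $\mu$. The diagonal of a matrix is majorized by its spectrum, so
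$$B(\mu,m)\ge B(p,\lambda).\tag{3}$$
By (2) and Taylor's theorem, wherever $F$ is $C^{2,\eta}$,
$$tB_F(m_t,m)=\frac{Q^f_\lambda(z)}t+O(t^{-1-\eta}),\qquad Q^f_\lambda(z)=\tfrac12\nabla^2f(\lambda)[z-\lambda]+\sum_{i<j}f^{[ij]}(\lambda)z_iz_j.\tag{4}$$

The vector $z$ ranges over a set $Z$, which is $\Delta$ in the matrix game and $\{e_1,\dots,e_n\}$ in the vector game. Any law on $Z$ with mean $p$ gives an outcome with mean $\operatorname{diag}(p)$: take $u_i=\pm\sqrt{z_i}$ with independent fair signs. Define
$$c(\lambda)=\max_{\mathbb Ez=\lambda}\mathbb E\,Q^g_\lambda(z),\qquad\rho(\lambda)=\max_{\mathbb Ez=\lambda}\mathbb E\sum_{i<j:\,\lambda_i\ne\lambda_j}g^{[ij]}(\lambda)z_iz_j .$$
The maxima are over laws on $Z$ and are attained by finitely supported laws. They involve only co-ordinates in the support of $\lambda$, so they make sense for all power losses. Put
$$c_*=\max_\Delta c,\qquad M=\{x\in\Delta:c(x)=c_*\},\qquad\rho_*=\sup_{x\in M}\rho(x).$$
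We call the points of $M$ *least favourable spectra*.

Such maxima depend on the prescribed mean in a Lipschitz way. If $H$ is Lipschitz on $\Delta$ and $z\in Z$ has mean $p$, then for every $x\in\Delta$,
$$\mathbb EH(z)\le\max_{\mathbb Ez'=x}\mathbb EH(z')+C|p-x|.\tag{5}$$
In the vector game, use a maximal coupling of $p$ and $x$. In the matrix game, let $z'$ be the image of $z$ under the Markov kernel of that coupling. In both cases $\mathbb Ez'=x$ and $\mathbb E\|z-z'\|_1\le\|p-x\|_1$.

To compare the games, put $\Gamma_{ij}=g^{[ij]}-\frac12\nabla^2g[e_i-e_j]$. Then
$$Q^g_\lambda(z)=\tfrac12\sum_iz_i\nabla^2g(\lambda)[e_i-\lambda]+\sum_{i<j}\Gamma_{ij}(\lambda)z_iz_j,$$
and therefore
$$c^{\rm mat}(\lambda)=c^{\rm vec}(\lambda)+\max_{\mathbb Ez=\lambda}\mathbb E\sum_{i<j}\Gamma_{ij}(\lambda)z_iz_j.\tag{6}$$

For a power loss, $g^{[ij]}$ is the average of $s^{\alpha-2}$ between $\lambda_i$ and $\lambda_j$. When $s^{\alpha-2}$ is convex this gives $\Gamma_{ij}\le0$, so
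$$c^{\rm mat}(\lambda)=c^{\rm vec}(\lambda)=\tfrac12\sum_i\lambda_i^{\alpha-1}(1-\lambda_i)\qquad\text{for }\alpha\in(1,2]\cup[3,\infty).\tag{7}$$
For $\alpha\le2$ this function is strongly concave, so $M$ consists of the uniform vector $x^\circ$, near which $g$ is smooth. In all other admissible cases $g$ is $C^{2,\eta}$ near the whole of $\Delta$. Hence (4) always applies near $M$, and $c$ is continuous by (5) or (7).

**Definition.** A game has *order* $k\ge2$ if $M$ is finite and

1. $c_*-c(\lambda)\gtrsim\operatorname{dist}(\lambda,M)^k$ on $\Delta$;
2. $c_*-c(\lambda)\lesssim|\lambda-x|^k$ whenever $x\in M$ and $\operatorname{supp}\lambda\subseteq\operatorname{supp}x$.

A game of order 2 is *nondegenerate*.

For $k=2$ the second condition is automatic. Take a law attaining $c(x)$, reweight it by $w=\sum_{i\in\operatorname{supp}x}z_i\lambda_i/x_i$, and replace $z_i$ by $z_i\lambda_i/(x_iw)$. The result is a law on $Z$ with mean $\lambda$. Along the face containing $x$, its value is a lower bound for $c$ that is $C^2$ near $x$ and attains its maximum $c_*$ there. Nondegeneracy therefore only asks for finitely many maximizers with quadratic growth.

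### 2.3 A potential for the running mean

From now on $g$ is admissible. We first record two estimates, which take some care only because of the power losses.

**Lemma 2.** *Let $M$ be finite. There are $q\ge2$ and $\gamma\in(0,1]$ such that, for $p,\lambda\in\Delta$ and $x\in M$:*

*(a) $B(p,\lambda)\gtrsim|p-\lambda|^q$ and $B(\lambda,x)\asymp|\lambda-x|^2$;*

*(b) $\sqrt{B(p,\lambda)}+\sqrt{B(p,x)}\ge\sqrt{\gamma B(\lambda,x)}$;*

*(c) $\langle\nabla g(\lambda)-\nabla g(x),p-\lambda\rangle^2\lesssim B(\lambda,x)B(p,\lambda)$ for $\lambda$ near $x$.*

*Proof.* For smooth strongly convex $g$ we have $B(p,\lambda)\asymp|p-\lambda|^2$, and all three claims follow. For a power loss, homogeneity in each pair $(p_i,\lambda_i)$ and compactness give
$$B(p,\lambda)\asymp\sum_i\max(p_i,\lambda_i)^{\alpha-2}(p_i-\lambda_i)^2\asymp\sum_i\big(p_i^{\alpha/2}-\lambda_i^{\alpha/2}\big)^2 .$$
This yields (b), and the first part of (a) with $q=\max(\alpha,2)$. If $\alpha\le2$, the rest follows from strong convexity and smoothness near $x^\circ$.

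Let $\alpha>2$. The co-ordinates in the support of $x$ contribute at least a constant times $(\lambda_i-x_i)^2$ to $B(\lambda,x)$. The other co-ordinates of $\lambda$ sum to $\sum_{i\in\operatorname{supp}x}(x_i-\lambda_i)$. This proves (a). Near $x$ we have $x_i\le2\lambda_i$, hence $|\partial_ig(\lambda)-\partial_ig(x)|\lesssim\lambda_i^{\alpha-2}|\lambda_i-x_i|$. Cauchy–Schwarz now gives (c). ∎

**Lemma 3.** *Without any assumption on $M$, for $t\ge2$,*
$$t\,\mathbb E_{t-1}B(m_t,m)-\tfrac12B(\mu,m)\le c(\lambda)/t+Ct^{-1-\eta}.$$

*Proof.* If $g$ is $C^{2,\eta}$ near $\Delta$, then (3), (4) and (5) bound the left side by
$$\frac{c(\lambda)+C|p-\lambda|}t-\tfrac12B(p,\lambda)+Ct^{-1-\eta}.$$
The bound $B(p,\lambda)\gtrsim|p-\lambda|^q$ does not involve $M$, and it shows that the terms containing $p$ total at most $Ct^{-q/(q-1)}$.

It remains to treat $1<\alpha<2$. Here $\varphi(a)=a^\alpha/(\alpha(\alpha-1))$ is a positive multiple of
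$$\int_0^\infty\big[a/s-\ln(1+a/s)\big]s^{\alpha-1}\,ds .$$
Since $\det(I+m_t/s)$ is affine in $z$, the divergence $B(m_t,m)$ is convex in $z$. We may therefore take $z=e_i$ with probability $p_i$. Co-ordinate $i$ then contributes $p_iy+(1-p_i)y'$, where
$$y=tB_\varphi\Big(\lambda_i+\frac{1-\lambda_i}t,\lambda_i\Big)\le\min\Big\{\frac{(1-\lambda_i)^2\lambda_i^{\alpha-2}}{2t},\,Ct^{1-\alpha}\Big\},$$
$$y'=tB_\varphi\Big(\lambda_i-\frac{\lambda_i}t,\lambda_i\Big)=\frac{\lambda_i^\alpha}{2t}+O(t^{-2}).$$
With $\lambda_i$ in place of $p_i$, these contributions sum to at most $c(\lambda)/t+O(t^{-2})$, by (7).

Put $l=\max(\lambda_i,1/t)$ and $d=|p_i-\lambda_i|$. The error made by the replacement is at most $Cd\,l^{\alpha-2}/t$, while $B_\varphi(p_i,\lambda_i)\gtrsim\max(l,d)^{\alpha-2}d^2$. Maximizing separately over $d\le l$ and $d>l$ shows that the error exceeds $\frac12B_\varphi(p_i,\lambda_i)$ by at most $Ct^{-\alpha}$. ∎

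In particular, (1) gives
$$R_T\le c_*\ln T+O(1).\tag{8}$$
To improve on this, we charge the adversary for being far from $M$.

Let $M$ be finite. Choose $\nu>0$ so small that the sets $\{B(\cdot,x)\le\nu\}$, $x\in M$, are disjoint and lie well inside the neighbourhoods where (4) and Lemma 2(c) hold. Fix a smooth concave function $\chi_1$ that is the identity on $(-\infty,\frac12]$ and constant on $[1,\infty)$. Define
$$\chi(s)=\nu\chi_1(s/\nu),\qquad K(\lambda)=\min_{x\in M}B(\lambda,x),\qquad\psi=\chi(K),\qquad\Psi=\psi\circ\lambda .$$
Then $\psi$ is permutation invariant and $C^{2,\eta}$. We have $\psi\asymp\operatorname{dist}(\cdot,M)^2$, $0\le\chi'\le1$, and $\chi'(K)K\le\psi\le K$.

The Hessian of $\psi$ is bounded uniformly in $\nu$, because $|\chi''|\lesssim1/\nu$ and $|\nabla K|^2\lesssim\nu$ on $\{K\le\nu\}$. Together with (2), (3) and Lemma 2(c), this gives a constant $C_0\ge1$, independent of $\nu$, such that for all $\beta\ge0$,
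$$t|B_\Psi(m_t,m)|\le\frac{C_0}t,\qquad-\tfrac12B(\mu,m)-\beta\langle\nabla\Psi(m),\mu-m\rangle\le C_0\beta^2\Psi(m).\tag{9}$$

Near $x\in M$, the function $g-\psi$ is the affine tangent of $g$ at $x$. Hence
$$Q_x^{g-\psi}(z)=\sum_{i<j:\,x_i\ne x_j}g^{[ij]}(x)z_iz_j.\tag{10}$$
Subtracting $\Psi$ thus removes the reward for moving the eigenvalues and leaves the reward for rotating the eigenspaces.

For a deterministic sequence $b_t$, define the potential
$$Y_t=tG(m_t)-b_t\Psi(m_t)-\sum_{s\le t}G(\mu_s).$$
Write $L=\ln T$. In the next lemma, $\gamma\le1$ is any positive constant for which Lemma 2(b) holds whenever $B(\lambda,x)<\nu$.

**Lemma 4.** *Suppose that $c_*-c\ge(\Lambda\psi-\zeta)/L$ on $\Delta$, where $\zeta\ge0$ is constant, $\Lambda=\Lambda(T)\to\infty$ and $\Lambda=O(L)$. Fix $0<\varepsilon\le1/(4C_0)$, and put $N=\lceil\Lambda/\varepsilon\rceil$ and $\gamma'=(1-2\varepsilon)\gamma$. For large $T$ there is a sequence $b_t$ with $b_T=0$ and*
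$$(1-C_0\varepsilon-o(1))\Lambda\le b_N\le\Lambda$$
*such that every adversary satisfies*
$$\mathbb EY_T\le\mathbb EY_N+c_*\ln(T/N)+\zeta+C_0\varepsilon+o(1),\tag{11}$$
$$\mathbb E_sY_N\le Y_s+\rho_*\ln N+\frac{c_*}{\gamma'}\ln\frac N{b_N}+Cs^{-\eta}\qquad(1\le s\le N).\tag{12}$$
*Here $C$ may depend on $\varepsilon$ and $\nu$. For each fixed $s$ and all large $T$, we have $b_s=s-\sqrt s/2$.*

*Proof.* Put $\beta=b_t/t$. As in (1), the expected increment $I_t=\mathbb E_{t-1}Y_t-Y_{t-1}$ is
$$I_t=t\,\mathbb E_{t-1}B_{G-\beta\Psi}(m_t,m)-B(\mu,m)-\beta\langle\nabla\Psi(m),\mu-m\rangle-(b_t-b_{t-1})\Psi(m).\tag{13}$$

*Late rounds.* Set $b_T=0$ and
$$b_{t-1}=b_t+\frac\Lambda{Lt}-\frac{C_0b_t^2}{t^2}\qquad(N<t\le T).$$
Backward induction gives $0\le b_t\le\Lambda$. Summing the recursion, and using $\ln N=o(L)$, gives the lower bound on $b_N$. Insert Lemma 3, (9) and the hypothesis on $c$ into (13). The terms containing $\Psi(m)$ cancel, and
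$$I_t\le\frac{c_*}t+\frac\zeta{Lt}+\frac{C_0\Lambda}{t^2}+Ct^{-1-\eta}.$$
Summing over $t>N$ proves (11).

*Early rounds.* For $t\le N$ define
$$v_t=\Big(\frac N{b_N}-1\Big)\Big(\frac tN\Big)^{\gamma'},\qquad w_t=\max\Big\{\frac{v_t}{1+v_t},\frac1{2\sqrt t}\Big\},\qquad b_t=t(1-w_t).$$
This agrees with the earlier definition at $t=N$, and gives the stated value of $b_s$. Write $w=w_t$, so that $\beta=1-w\ge\varepsilon/3$.

Concavity of $t^{\gamma'}$ gives $(t-1)(v_t-v_{t-1})\le\gamma'v_{t-1}$. It follows that $(t-1)(w_t-w_{t-1})\le\gamma'w\beta$; if the second term attains the maximum defining $w_t$, the left side is negative. Hence
$$b_t-b_{t-1}\ge\beta(1-\gamma'w).\tag{14}$$

We claim that
$$I_t\le\frac{\rho_*+c_*w}t+Ct^{-1-\eta}.\tag{15}$$
Boundedly many initial rounds are absorbed into $C$. If $K(\lambda)\ge\nu$, then $\nabla\Psi(m)=0$. In that case Lemma 3, (9) and (14) give $I_t\le C/t-\beta^2\nu/2$, which is negative for large $t$.

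Suppose then that $K(\lambda)=B(\lambda,x)<\nu$ with $x\in M$. Since $g-\beta\psi=wg+\beta(g-\psi)$, equations (4), (5) and (10) bound the first term of (13) by
$$\frac{wc_*+\beta\rho_*+C|\lambda-x|^\eta+C|p-\lambda|}t+Ct^{-1-\eta}.\tag{16}$$

For $\sigma\in[0,1]$, the three-point identity for Bregman divergences gives
$$\begin{aligned}-B(p,\lambda)-\sigma\langle\nabla g(\lambda)-\nabla g(x),p-\lambda\rangle&=\sigma K-(1-\sigma)B(p,\lambda)-\sigma B(p,x)\\&\le\sigma\big(1-\gamma(1-\sigma)\big)K.\end{aligned}$$
The inequality uses $(1-\sigma)y^2+\sigma y'^2\ge\sigma(1-\sigma)(y+y')^2$ and Lemma 2(b). Take $\sigma=\beta\chi'(K)/(1-\varepsilon w)$, which satisfies $1-\sigma\ge(1-\varepsilon)w$, and multiply by $1-\varepsilon w$. We obtain
$$-B(p,\lambda)-\beta\langle\nabla\psi(\lambda),p-\lambda\rangle\le-\varepsilon wB(p,\lambda)+\beta\big(1-\gamma(1-\varepsilon)w\big)\psi(\lambda).$$
By (3) and (14), the last three terms of (13) therefore total at most
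$$-\varepsilon wB(p,\lambda)-\varepsilon\gamma\beta w\,\psi(\lambda)\le-C^{-1}t^{-1/2}\big(|p-\lambda|^q+|\lambda-x|^2\big).$$
For $0<a<b$ we have
$$\sup_{y\ge0}\big\{Cy^a/t-C^{-1}t^{-1/2}y^b\big\}=O\big(t^{-1-a/(2(b-a))}\big).$$
This absorbs the two error terms in (16) and proves (15).

Finally, $v_t/(t(1+v_t))$ is decreasing in the real variable $t$, and its integral over $(0,N)$ is $\gamma'^{-1}\ln(N/b_N)$. Summing (15) gives (12). ∎

### 2.4 Main result

**Theorem 1.** *Let $g$ be admissible. If the vector game or the matrix game has order $k$, then its minimax regret is*
$$R_T=c_*\ln T-\frac2k(c_*-\rho_*)\ln\ln T+O(1).$$
*In the vector game, $\rho_*=0$.*

The proof splits the game at round $N\asymp(\ln T)^{2/k}$. Before that round the adversary holds the spectrum near $M$ and earns $\rho_*/t$ per round from rotations. Afterwards it earns $c_*/t$.

*Proof.* *Upper bound.* Let $D=\operatorname{dist}(\lambda,M)$. We have $LD^k\ge L^{2/k}D^2-1$, so Lemma 4 applies with $\Lambda\asymp L^{2/k}$. Fix $\varepsilon$. Then $N/b_N$ and $Y_1$ are bounded, and $\ln N=\frac2k\ln L+O(1)$. Lemma 1, (11) and (12) give
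$$R_T\le\rho_*\ln N+c_*\ln(T/N)+O(1).$$

*Lower bound.* Let $N=\lceil L^{2/k}\rceil$ and choose $x\in M$ with $\rho(x)=\rho_*$. Consider the matrix game first. Sort $x$ and all spectra in decreasing order, and put $D_t=|\lambda(m_t)-x|$. All vectors $u_t$ will lie in a fixed subspace of dimension $|\operatorname{supp}x|$, and all eigenbases will begin with a basis of that subspace.

In round $t\le N$ the adversary takes an ordered eigenbasis of $m_{t-1}$ (any such basis if $t=1$). It draws $z$ from a law attaining $\rho(x)$ and uses random signs. In this basis $\mu_t=\operatorname{diag}(x)$, so $|m_{t-1}-\mu_t|=D_{t-1}$. The Hoffman–Wielandt inequality gives
$$tD_t\le\big|(t-1)(m_{t-1}-\mu_t)+(X_t-\mu_t)\big|.$$
For a bounded centred $\xi$ we have $\mathbb E|y+\xi|^k\le|y|^k+C(|y|^{k-2}+1)$. By induction,
$$\mathbb ED_t^k\lesssim t^{-k/2}\qquad(t\le N).\tag{17}$$

Let $F(m)=g(x)+\langle\nabla g(x),\lambda(m)-x\rangle$. By von Neumann's trace inequality, $F$ is the maximum of the affine functions $-\ell(W,\cdot)$ over matrices $W$ with spectrum $x$. Thus $A_t:=-\ell(\mu_t,\cdot)\le F\le G$, and $A_t(m_{t-1})=F(m_{t-1})$. For $t\ge2$ it follows that
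$$tF(m_t)-(t-1)F(m_{t-1})=A_t(X_t)+t(F-A_t)(m_t).$$
The first term has conditional mean $G(\mu_t)$, and the second is nonnegative.

When $D_{t-1}$ is small and $t$ is large, the second term equals $tB_{G-\Psi}(m_t,m_{t-1})$. By (4) and (10), its conditional mean is then at least
$$(\rho_*-CD_{t-1}^\eta)/t-Ct^{-1-\eta}.$$
After enlarging $C$, nonnegativity makes this bound valid in all cases. Summing and using (17),
$$\mathbb E\Big[NG(m_N)-\sum_{t\le N}G(\mu_t)\Big]\ge\rho_*\ln N-O(1).\tag{18}$$
In the vector game, draw the first $N$ outcomes independently from $x$ and put $D_t=|m_t-x|$. Then (17) holds as before, and (18) is Jensen's inequality.

In round $t>N$ of either game, the adversary takes $\mu_t=m_{t-1}$ and a law attaining $c(\lambda(m_{t-1}))$. Then $m_t$ is a martingale with increments $O(1/t)$. Burkholder's inequality and (17) give $\mathbb ED_t^k\lesssim N^{-k/2}\le1/L$. The spectrum stays in the face containing $x$. By (4) and the second condition in the definition of order, the increment (1) is at least
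$$(c_*-CD_{t-1}^k)/t-Ct^{-1-\eta}.$$
Again, nonnegativity extends this bound from small $D_{t-1}$ to all $D_{t-1}$. These rounds contribute at least $c_*\ln(T/N)-O(1)$. Adding (18) and applying Lemma 1 proves the theorem. ∎

## 3 Consequences

### 3.1 A criterion for free eigenvectors

Call $x\in\Delta$ *flat* if it is uniform on its support. The density matrices with flat spectrum are the normalized orthogonal projections.

**Corollary 1.** *Let $g$ be admissible and let the matrix game be nondegenerate. Then $P_T$ is bounded if and only if every $x\in M^{\rm mat}$ is flat. If some $x\in M^{\rm mat}$ is not flat, then $\rho_*^{\rm mat}>0$ and*
$$P_T=\begin{cases}\rho_*^{\rm mat}\ln\ln T+O(1)&\text{if }c_*^{\rm mat}=c_*^{\rm vec},\\ \Theta(\ln T)&\text{if }c_*^{\rm mat}>c_*^{\rm vec}.\end{cases}$$

*Proof.* If $x$ is flat, then $\rho(x)=0$. Also $\Gamma_{ij}(x)=0$ on its support, so $c^{\rm mat}(x)=c^{\rm vec}(x)$ by (6). If $x$ is not flat, the choice $z\equiv x$ and strict convexity give $\rho^{\rm mat}(x)>0$.

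If $c_*^{\rm mat}=c_*^{\rm vec}$, then $c^{\rm vec}\le c^{\rm mat}$ and continuity show that the vector game is also nondegenerate. We then subtract the two formulas of Theorem 1. If $c_*^{\rm mat}>c_*^{\rm vec}$, no point of $M^{\rm mat}$ is flat, and we use (8) for the vector game. ∎

### 3.2 The constant term

When the only least favourable spectrum is the uniform vector $x^\circ$, the same potential gives the regret up to $o(1)$. Put
$$h=\tfrac12\nabla^2g(x^\circ)[e_1-e_2],\qquad\omega=\nabla^4g(x^\circ)[e_1-e_2].$$
By symmetry and (2), $\nabla^2G(I/n)[Y]=h|Y|^2$ for traceless $Y$. Hence $c(x^\circ)=h(1-1/n)/2$ in both games.

**Theorem 2.** *Let $g$ be admissible, and let the matrix game be nondegenerate with $M^{\rm mat}=\{x^\circ\}$. In each game there is a constant $a>0$ such that $c_*-c(\lambda)=(a+o(1))B(\lambda,x^\circ)$ as $\lambda\to x^\circ$, and*
$$R_T=c_*\ln\frac T{a\ln T}+o(1).$$
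*Moreover,*
$$a^{\rm mat}=a^{\rm vec}-\frac{\max(-\omega,0)}{12nh}.$$
*Thus $P_T\to c_*\ln(a^{\rm vec}/a^{\rm mat})$, and this limit is zero if and only if $\omega\ge0$.*

*Proof.* The function $c^{\rm vec}$ is $C^2$ near $x^\circ$ and permutation invariant, so $a^{\rm vec}$ exists. Let $y=\lambda-x^\circ$. The description of $g^{[ij]}$ as an average gives
$$\Gamma_{ij}(\lambda)=-(\omega+o(1))(y_i-y_j)^2/24 .$$
The sum $\sum_{i<j}(y_i-y_j)^2z_iz_j$ is the variance of $y$ under $z$, so it is concave in $z$ and vanishes at the vertices. The maximum in (6) is therefore $\max(-\omega,0)|y|^2/(24n)+o(|y|^2)$. This proves the formula for $a^{\rm mat}$, which is positive by nondegeneracy.

*Lower bound.* We use a shrinkage adversary, as in the square loss game [1, 13]. Let $t_0=aL$, $\mu_1=I/n$ and
$$\mu_{t+1}=\mu_t+\frac{X_t-\mu_t}{t+t_0},$$
where $X_t$ has mean $\mu_t$ and attains $c(\lambda(\mu_t))$. Since $(T+t_0)\mu_{T+1}=Tm_T+t_0\mu_1$, convexity gives
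$$TG(m_T)\ge(T+t_0)G(\mu_{T+1})-t_0G(\mu_1)+t_0B(\mu_1,\mu_{T+1}).$$
Telescoping,
$$R_T\ge\sum_{t\le T}(t+t_0)\,\mathbb EB(\mu_{t+1},\mu_t)+t_0\,\mathbb EB(\mu_1,\mu_{T+1}).\tag{19}$$

The martingale $y_t=\mu_t-I/n$ satisfies $\mathbb E|y_t|^4=O(t_0^{-2})$. Also $\mathbb E_{t-1}|X_t-\mu_t|^2=1-1/n-|y_t|^2$. Hence $\frac h2\mathbb E|y_t|^2\le c_*/t_0$ for all $t$, with asymptotic equality at $t=T+1$. The last term of (19) is therefore $c_*+o(1)$.

By Taylor's theorem near $I/n$ and the fourth moment bound elsewhere, the sum in (19) is at least
$$\Big(c_*-\frac{ac_*+o(1)}{t_0}\Big)\sum_{t\le T}\frac1{t+t_0}-O(t_0^{-\eta})=c_*\ln\frac T{t_0}-c_*+o(1).$$
This proves the lower bound.

*Upper bound.* Subtract a constant so that $g(x^\circ)=0$. Then $K=g$ on $\Delta$. Fix a small $\varepsilon$. For small enough $\nu$ we have $c_*-c\ge(1-\varepsilon)a\psi$ on $\Delta$, because $\psi\le\min(K,\nu)$.

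For small enough $\nu$ we may also take $\gamma=1-\varepsilon$. Indeed, Lemma 2(b) is trivial if $B(p,x^\circ)\ge B(\lambda,x^\circ)$. Otherwise all three points are close to $x^\circ$, where $B$ is $(1+o(1))h/2$ times the squared distance.

Apply Lemma 4 with $\Lambda=(1-\varepsilon)aL$ and $\zeta=\rho_*=0$. It remains to remove the constant lost in the first rounds.

Since $\psi\asymp g$, there is $\kappa\in(0,1)$, independent of $T$, with $b_N\Psi\ge\kappa NG$. We have $G(W)\asymp|W-I/n|^2$, and the traceless part of $\nabla G(W)$ is $O(|W-I/n|)$. Consequently,
$$G(W)\le(1+\kappa/2)G(W')+C|W-W'|^2$$
for all density matrices $W,W'$. With $\xi_t=\sum_{i\le t}(X_i-\mu_i)$ and $U_t=\sum_{i\le t}G(\mu_i)$, Jensen's inequality gives
$$tG(m_t)\le(1+\kappa/2)U_t+C|\xi_t|^2/t.\tag{20}$$

Fix $s$ and let $T$ be large. By (20), $\mathbb EG(m_s)\le C(1+\mathbb EU_s)/s$. There are two cases.

- If $G(m_s)\le\nu/2$, then $Y_s=\frac12\sqrt s\,G(m_s)-U_s$, and we use (12).
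- If $G(m_s)>\nu/2$, we use (20) at time $N$. It gives $Y_N\le C|\xi_N|^2/N-\kappa U_N/2$, so $\mathbb E_sY_N\le C-\kappa U_s/2$ once $N\ge s^2$. By Markov's inequality this case has probability at most $C(1+\mathbb EU_s)/s$.

The constants do not depend on $s$. Combining the cases,
$$\mathbb EY_N\le\frac{c_*}{\gamma'}\ln\frac N{b_N}+Cs^{-\eta}+\frac{C(1+\mathbb EU_s)}{\sqrt s}-\frac\kappa2\mathbb EU_s.$$
For large $s$, the last three terms total at most $\varepsilon$ for every adversary. Now (11) yields
$$R_T\le c_*\ln\frac T{aL}+O\big(\varepsilon\ln(1/\varepsilon)\big)+o(1).$$
The implied constant is independent of $\varepsilon$ because $C_0$ is independent of $\nu$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

For the Brier loss, $h=a=1$ and $\omega=0$, and we recover the expansion known from [9, 13].

For the spherical loss, direct differentiation gives $Q^g_\lambda(z)=(1-\langle\lambda,z\rangle^2/|\lambda|^2)/(2|\lambda|)$, which is concave in $z$. Hence
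$$c^{\rm mat}(\lambda)=\frac{1-|\lambda|^2}{2|\lambda|},\qquad c^{\rm vec}(\lambda)=\frac{1-\sum_i\lambda_i^3/|\lambda|^2}{2|\lambda|}.$$
The first function has a unique, nondegenerate maximum at $x^\circ$. Expanding there gives $h=\sqrt n$, $a^{\rm mat}=(n+1)/2$ and $a^{\rm vec}=(n+3)/2$.

**Corollary 2.** *For the spherical loss,* $\displaystyle P_T\to\frac{n-1}{2\sqrt n}\ln\frac{n+3}{n+1}$.

### 3.3 The threshold for power losses

For power losses we can verify the hypotheses of Theorem 1 directly, so the next result is unconditional.

**Theorem 3.** *Consider the power loss with exponent $\alpha>1$, in any dimension $n\ge2$. If $\alpha\le2$, then $P_T\to0$. If $2<\alpha\le4$, then $P_T=O(1)$. If $\alpha>4$, then*
$$P_T=\rho_\alpha\ln\ln T+O(1),\qquad\rho_\alpha=\frac{x_1x_2\,(x_1^{\alpha-1}-x_2^{\alpha-1})}{(\alpha-1)(x_1-x_2)}>0,$$
*where $x_1>x_2>0$ maximize $x_1x_2(x_1^{\alpha-2}+x_2^{\alpha-2})$ subject to $x_1+x_2=1$.*

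*Proof.* For $\alpha\le2$, the function (7) is strongly concave and $\omega\ge0$, so Theorem 2 applies.

Let $r=\alpha-2>0$. We will use the following observation. Suppose that $c$ is $C^1$ on $\Delta$, and that at $x\in M$ it has a negative derivative along $e_l-e_i$ for some $i\in\operatorname{supp}x$ and every $l\notin\operatorname{supp}x$. Near $x$, moving the mass outside the support onto co-ordinate $i$ then increases $c$ by at least a constant times that mass. It is therefore enough to check the order of the game within the face containing $x$.

*Case $2<\alpha<3$.* Here $g^{[ij]}=S(\lambda_i,\lambda_j)$, where for a constant $C_r>0$,
$$S(a,b)=\int_0^1(sa+(1-s)b)^r\,ds=C_r\int_0^\infty\Big(1-\frac{s^2}{(a+s)(b+s)}\Big)s^{r-1}\,ds .$$
The second form follows by taking divided differences in $a^{1+r}/(1+r)=C_r\int_0^\infty a^2(a+s)^{-1}s^{r-1}ds$. It shows that $\sum_{i,j}S(\lambda_i,\lambda_j)z_iz_j$ is concave on $\Delta$, and hence so is $Q^g_\lambda$. Thus
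$$c^{\rm mat}(\lambda)=\sum_{i<j}\lambda_i\lambda_jS(\lambda_i,\lambda_j).$$
This function is $C^1$ on $\Delta$ and smooth inside each face.

Replace two co-ordinates by $v\pm\delta$, where $v>0$ and $0\le\delta\le v$. We claim that $c^{\rm mat}$ is strictly convex in $y=\delta^2/v^2$. The term involving both co-ordinates is
$$v^{2+r}(1-y)\Big(1-\sum_{j\ge1}d_jy^j\Big),\qquad d_j=\frac1{2j+1}\left|\binom r{2j}\right|.$$
The $d_j$ strictly decrease, so the coefficient of $y^j$ in this product is positive for every $j\ge2$.

The remaining nonconstant terms have the form $f(v+\delta)+f(v-\delta)$, where $f$ is a positive mixture of functions $a\mapsto a(sa+b)^r$ with $s,b\ge0$. The fourth derivative of such a function is
$$s^3r(r-1)(r-2)(sa+b)^{r-4}\big((r+1)sa+4b\big)\ge0 .$$
The derivative of $f(v+\delta)+f(v-\delta)$ with respect to $\delta^2$ is the average of the convex function $f''$ over $[v-\delta,v+\delta]$, and so is nondecreasing. This proves the claim.

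At a maximizer, every such pair must have $\delta=0$ or $\delta=v$, so every maximizer is flat. Strict convexity also makes the inward derivative in $y$ strictly negative at these endpoints. At $\delta=0$, this and symmetry give a negative definite Hessian within the face. At $\delta=v$, it gives a negative derivative out of the face. The matrix game is therefore nondegenerate, and Corollary 1 gives $P_T=O(1)$.

*Case $\alpha\ge3$.* By (7), both games have $c=\frac12\sum_if(\lambda_i)$, where $f(a)=a^{\alpha-1}-a^\alpha$. Suppose $\lambda$ has at least three positive co-ordinates. Let $a,b$ be the two smallest, so that $s=a+b\le2/3$, and put $H(q)=1-(a/s)^q-(b/s)^q$. Then
$$f(s)-f(a)-f(b)=s^{\alpha-1}\big(H(\alpha-1)-sH(\alpha)\big).$$
On $q>1$ the function $H$ is positive and concave, hence log-concave. Therefore $H(\alpha)/H(\alpha-1)\le H(3)/H(2)=3/2$. Merging $a$ and $b$ thus strictly increases $c$, unless $\lambda$ is uniform on three points. That vector is worse than the uniform vector on two points, since $2\cdot3^{1-\alpha}<2^{1-\alpha}$.

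Every maximizer therefore has two positive co-ordinates $x_1\ge x_2$. Since $f'(0)=0<f'(x_2)$, the derivatives out of that edge are negative. On the edge write $x_{1,2}=e^{\pm y}/(2\cosh y)$. Then
$$c=\frac{\cosh(ry)}{(2\cosh y)^{r+2}},\qquad\frac{d\ln c}{dy}=r\tanh(ry)-(r+2)\tanh y.$$
For $r>1$ and $y>0$, the ratio $\tanh(ry)/\tanh y$ decreases from $r$ to $1$. Its logarithmic derivative is $2r/\sinh(2ry)-2/\sinh(2y)<0$. For $r=1$ the ratio is constant. There are three possibilities.

- If $r<2$, then $r^2<r+2$, and $y=0$ is the unique maximum. Both games have order 2.
- If $r=2$, then $c=(1-(x_1-x_2)^4)/16$ on the edge. The maximizers are again flat, and both games have order 4.
- If $r>2$, the maximum is attained at the unique positive zero of $d\ln c/dy$, which is simple. Both games have order 2, and the maximizers are not flat.

In the first two cases $\rho_*=0$ in both games. In the third, $z_1z_2$ is concave on the edge, so $\rho_*^{\rm mat}=g^{[12]}(x)x_1x_2=\rho_\alpha$. Theorem 1 completes the proof. ∎

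For example, when $\alpha=5$ we have $x_1x_2=1/6$, $c_*=1/24$ and $\rho_\alpha=1/36$. In every dimension,
$$R_T^{\rm vec}=\frac{\ln T}{24}-\frac{\ln\ln T}{24}+O(1),\qquad R_T^{\rm mat}=\frac{\ln T}{24}-\frac{\ln\ln T}{72}+O(1).$$
The scalar generator of this loss has a convex second derivative, and $c^{\rm mat}=c^{\rm vec}$ at every point of $\Delta$. Neither property is enough for a bounded price.

## 4 Discussion

We have computed the minimax regret of vector and matrix prediction to second order and used it to characterize when eigenvectors are free up to a constant. In a nondegenerate game, an adversary that wants the largest reward in the long run must spend about $\ln T$ rounds holding the spectrum near a least favourable point. A vector adversary gains only a constant in those rounds. A matrix adversary can still let the eigenspaces rotate, and it gains an unbounded amount exactly when that point has two distinct positive eigenvalues.

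Several questions remain. Our results are asymptotic in $T$ for fixed $n$. They do not control the dependence of the error terms on the dimension, nor do they decide exact equality at a finite horizon. Theorem 1 does not cover a continuum of least favourable spectra or maxima of mixed order. Finally, when the least favourable spectra are flat but not of full support, we have shown that the price is bounded, and it would be interesting to know whether it converges.
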